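\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Rem}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title[Limits to improving on GPS]{Limits to improving on GPS in queues with heavy-tailed L\'evy input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server is shared by $N$ independent L\'evy inputs with positive means. The heaviest input has a regularly varying tail of index $\alpha>1$, and the other tails are asymptotically proportional to it or negligible. On the scale of the heaviest workload tail, we prove a lower bound on the tail constants of the $N$ workloads. It holds for every stationary scheduler, even one that knows the future, and we show that it is attained. This determines how far the known asymptotics for Generalized Processor Sharing (GPS) can be improved on that scale. If all tails are proportional and each class is guaranteed more than its mean rate, then GPS is Pareto optimal exactly when $\alpha\le2$; for $\alpha>2$ all constants can be lowered at once. For two classes with positive weights, of which the lighter is in overload, GPS is Pareto optimal only at $\alpha=2$, and we find the optimal trade-off in closed form.
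\end{abstract}

\maketitle

\section{Introduction}

When several traffic classes share a server, the service discipline decides which of them carries the backlog caused by a burst. \emph{Generalized processor sharing} (GPS) reserves a fixed rate for every class and redistributes whatever is not used. If each reservation exceeds the corresponding mean rate, then a large burst stays in the queue where it arrived. This is the main reason for using GPS when traffic is heavy-tailed.

D\c{e}bicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz \cite{DLMS} analyzed two-class GPS with regularly varying L\'evy input. In each of four scenarios they showed that the workload tail of a class is asymptotically an explicit constant times the integrated tail of one of the inputs. Earlier results of this type are due to Borst, Boxma and Jelenkovi\'c \cite{BBJ} and Lelarge \cite{Lel}. These works evaluate one discipline. They leave open whether another one has smaller constants, and what one class must pay for a gain of another.

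We answer these questions for $N$ independent L\'evy inputs with positive means, on the scale of the heaviest workload tail. Our main result is a lower bound for all stationary schedulers, including those that idle or know the future input, together with non-anticipating schedulers that attain it. The resulting region of achievable constants is described by a deterministic control problem with running cost $y^{\alpha-1}$, where $\alpha$ is the tail index of the heaviest input. This cost changes from concave to convex at $\alpha=2$, with the following consequences.

Suppose first that all tails are proportional and that every class is guaranteed more than its mean rate. For $\alpha\le 2$, no GPS constant can be lowered without raising another. For $\alpha>2$, \emph{every} class gains if bursts are spread over the queues. In a symmetric system the best improvement factor tends to $N^{2-\alpha}$ as the load tends to one. Suppose next that there are two classes with positive weights, and that the lighter one is guaranteed less than its mean rate. Then the pair of constants found in \cite{DLMS} can be improved for every $\alpha\ne2$, and we compute by exactly how much.

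For light tails, Bertsimas, Paschalidis and Tsitsiklis \cite{BPT} used optimal control to show that generalized longest-queue-first improves on the overflow exponents of GPS, and Stolyar and Ramanan \cite{SR} proved optimality of largest-weighted-delay-first on the logarithmic scale. For heavy tails, Jagannathan et al.\ \cite{JMMT} computed queue-length asymptotics under max-weight rules, with one heavy and one light class. Optimality of tail constants has been studied for the response time of a typical job, which is a single objective \cite{WZ,YS,LHS}. We are not aware of an earlier description of the jointly achievable constants of several heavy-tailed workloads. The idea of describing all achievable performance vectors goes back to Coffman and Mitrani \cite{CM}, who treated means. Our asymptotics for particular schedulers use the single-big-event method of Baccelli and Foss \cite{BF}, applied to GPS in \cite{Lel}. The lower bound needs a further step, because it is false at individual buffer levels. We prove it by averaging over levels on a logarithmic scale.

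Section \ref{s.model} defines schedulers and their tail constants. Section \ref{s.main} contains the main results, which Section \ref{s.special} applies to compound Poisson and stable input. Section \ref{s.proofs} contains the proofs.

\section{Notation and model description}\label{s.model}

A server of rate $c$ is shared by $N\ge2$ classes, each with an infinite buffer. The inputs $Z_1,\dots,Z_N$ are independent c\`adl\`ag L\'evy processes indexed by $\R$, with L\'evy measures $\nu_1,\dots,\nu_N$. We write $Z_i(s,t)=Z_i(t)-Z_i(s)$ and $Z=\sum_iZ_i$, and we assume:

\smallskip
\noindent{\bf A1}\ \ $\nu_i(x,\infty)=(a_i+o(1))\,x^{-\alpha}L(x)$ as $x\to\infty$, where $\alpha>1$, $L$ is slowly varying, $a_i\ge0$ and $a:=\sum_ia_i>0$;

\smallskip
\noindent{\bf A2}\ \ $\mu_i:=\E Z_i(1)>0$ for all $i$, and $\mu:=\sum_i\mu_i<c$.

\smallskip
If one of $\nu_i(x,\infty)$ and $\pr(Z_i(1)>x)$ is regularly varying, then the two are asymptotically equivalent \cite{Pakes}. Hence {\bf A1} covers the inputs of \cite{DLMS} with different tail indices; the lighter class then has $a_i=0$. Negative jumps and a Brownian part are allowed. Throughout,
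\[
p:=\alpha-1,\qquad d:=c-\mu,\qquad H(u):=\frac{u^{-p}L(u)}{p},\qquad
\theta_j:=\frac{\mu-\mu_j}{c-\mu_j}\in(0,1).
\]
For $y\in\R_+^N$ we put $|y|=\sum_iy_i$. The $j$-th unit vector is $e_j$, with coordinates $e_{ji}$. Inequalities between vectors are coordinatewise. The total workload of a server that never idles unnecessarily is
\[
W(t):=\sup_{s\le t}\{Z(s,t)-c(t-s)\}.
\]

We identify a discipline with the workloads that it produces.

\begin{Definition}
A \emph{scheduler} is a stationary c\`adl\`ag process $\{Q(t):t\in\R\}$ in $\R_+^N$, defined on the same probability space as the input, such that a.s., for all $s\le t$ and all $i$,
\begin{align}
|Q(t)|&\ge |Q(s)|+Z(s,t)-c(t-s),\label{S1}\\
Q_i(t)&\le\max\Big\{Q_i(s)+Z_i(s,t),\ \sup_{v\in[s,t]}Z_i(v,t)\Big\}.\label{S2}
\end{align}
\end{Definition}

Condition \eqref{S1} is the capacity constraint. Condition \eqref{S2} says that a queue holds no more than it would if left unserved from time $s$ on. For nondecreasing input the two conditions say exactly that the amounts of service
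\[
B_i(s,t):=Q_i(s)+Z_i(s,t)-Q_i(t)
\]
are nonnegative and add up to at most $c(t-s)$.

A scheduler is \emph{work-conserving} if $|Q|=W$. It is \emph{non-anticipating} if $Q(t)$ depends only on the input up to time $t$ and on independent randomization. It \emph{guarantees} the rates $r_i(\cdot)\ge0$ if \eqref{S2} holds with $Z_i$ replaced by
\[
X_i(s,t):=Z_i(s,t)-\int_s^tr_i(v)\,\dd v .
\]
By \emph{GPS with weights} $\phi_i\ge0$, $\sum_i\phi_i=1$, we mean any work-conserving scheduler that guarantees the constant rates $\phi_ic$. Such a scheduler exists by Lemma \ref{l.split}, and the rule for dividing unused capacity plays no role below. For $N=2$, the weights $(1,0)$ give priority to class 1.

With $Q_i:=Q_i(0)$, the \emph{tail constants} of a scheduler are
\[
K_i(Q):=\limsup_{u\to\infty}\frac{\pr(Q_i>u)}{H(u)},\qquad i=1,\dots,N.
\]
We call them \emph{exact} if the upper limits are limits. The \emph{achievable region} is
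\[
\K:=\{K\in\R_+^N:\ K(Q)\le K\text{ for some scheduler }Q\}.
\]
A scheduler $Q$ is \emph{Pareto optimal} if no scheduler $Q'$ has $K(Q')\le K(Q)$ and $K(Q')\ne K(Q)$.

The next proposition gives our benchmark. Its constants agree with those of \cite{BBJ,Lel,DLMS} where the settings overlap. We include a short proof for the present setting.

\begin{Proposition}\label{p.gps}
Assume {\bf A1--A2}. GPS has the following exact tail constants.
\begin{enumerate}
\item[(a)] If $\phi_ic>\mu_i$ for all $i$, they are $K^*:=(a_1,\dots,a_N)/d$.
\item[(b)] If $N=2$ and $0\le\phi_2c<\mu_2$, they are
\[
K^*+\frac{a_1}{d}\,(-\theta,\theta^p),\qquad\text{where }\ \theta:=\frac{\mu_2-\phi_2c}{\phi_1c-\mu_1}\in(0,\theta_1].
\]
\end{enumerate}
\end{Proposition}

\section{Main results}\label{s.main}

We first describe $\K$ in general. We then treat $\alpha\le2$ and $\alpha>2$ separately, and finally return to the scenarios of \cite{DLMS}.

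\subsection{Arbitrary schedulers}

After a large jump of size $x$ in class $j$, the total workload falls at rate about $d$. A work-conserving scheduler can only choose how this total is divided, and queue $i$ cannot grow faster than at rate about $\mu_i$. On the scale $x$, the possible responses thus form the set $\F_j$ of functions $q:[0,1/d]\to\R_+^N$ such that
\[
q(0)=e_j,\qquad |q(s)|=1-ds,\qquad q_i(s)-\mu_is\ \text{ is nonincreasing for all }i.
\]
The service functions $b_i(s):=e_{ji}+\mu_is-q_i(s)$ are nondecreasing and add up to $cs$. So the elements of $\F_j$ are uniformly Lipschitz, and $\F_j$ is compact in the uniform norm. For $w\in\R_+^N$ define
\[
J_i(q):=\alpha\int_0^{1/d}q_i(s)^p\,\dd s,\qquad
h_j(w):=\min_{q\in\F_j}w\cdot J(q),\qquad h(w):=\sum_ja_jh_j(w).
\]

If every jump of class $j$ receives the response $q$, then these jumps contribute $a_jJ_i(q)H(u)$ to $\pr(Q_i>u)$. A general scheduler may respond differently to different jump sizes. The following theorem shows that this does not help over a wide range of levels, even if the scheduler is designed for that range.

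\begin{Theorem}\label{t.lower}
Assume {\bf A1--A2}. For all $w\in\R_+^N$ and $M>1$,
\[
\liminf_{R\to\infty}\ \inf_Q\ \sup_{u\in[R,MR]}\frac{\sum_iw_i\pr(Q_i>u)}{H(u)}\ \ge\ h(w)-\frac{\alpha a|w|}{pd\log M},
\]
where the infimum is over all schedulers. In particular, $w\cdot K(Q)\ge h(w)$ for every scheduler $Q$.
\end{Theorem}

There are no further constraints on the tail constants.

\begin{Theorem}\label{t.region}
Assume {\bf A1--A2}, and let $\mathcal C:=\sum_ja_j\conv J(\F_j)$. Then
\[
\K=\mathcal C+\R_+^N=\{K\in\R^N:\ w\cdot K\ge h(w)\text{ for all }w\in\R_+^N\}.
\]
Every point of $\mathcal C$ is the vector of exact tail constants of a work-conserving, non-anticipating scheduler.
\end{Theorem}

\subsection{Tail index at most two}

Under the condition of Proposition \ref{p.gps}(a), GPS responds with the path $(1-ds)e_j$. Moving a small amount $\sigma$ of the backlog to another queue gains order $\sigma$ and costs order $\sigma^p$. For $p\le1$ we therefore expect that GPS cannot be improved.

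\begin{Theorem}\label{t.concave}
Assume {\bf A1--A2} with $\alpha\le2$.
\begin{enumerate}
\item[(i)] If $w\in\R_+^N$ satisfies $w_i\ge\theta_j^{2-\alpha}w_j$ for all $i\ne j$, then $h(w)=w\cdot K^*$. In particular, every scheduler has $\sum_iK_i(Q)\ge a/d$, and GPS with $\phi_ic>\mu_i$ for all $i$ is Pareto optimal.
\item[(ii)] If $N=2$, then $\K=\conv\{P^1,K^*,P^2\}+\R_+^2$, where
\[
P^1:=K^*+\frac{a_1}d(-\theta_1,\theta_1^p),\qquad P^2:=K^*+\frac{a_2}d(\theta_2^p,-\theta_2)
\]
are the constants of the two priority rules.
\item[(iii)] If $\alpha=2$, then $K\in\K$ if and only if
\[
\sum_{i\in S}K_i\ge\frac{\sum_{i\in S}a_i}{c-\sum_{i\in S}\mu_i}\qquad\text{for all }S\subseteq\{1,\dots,N\}.
\]
\end{enumerate}
\end{Theorem}

For $\alpha<2$ the vectors $w$ in (i) fill a neighborhood of $(1,\dots,1)$, so $K^*$ is a corner of $\K$. The inequalities in (iii) have the polymatroid form known from conservation laws for means \cite{CM,SY}. For $N\ge3$ and $\alpha<2$ we do not have a closed form for the whole region.

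\subsection{Tail index above two}

For $p>1$ the gain from moving a small backlog exceeds the cost. The best response now equalizes marginal costs as far as the inflow permits, in the spirit of the generalized $c\mu$ rule \cite{vM}. For $\gamma\in(0,\infty)^N$ put
\begin{equation}\label{water}
q_i^{j,\gamma}(s):=\min\{e_{ji}+\mu_is,\ \gamma_i\ell(s)\},\qquad K^\gamma:=\sum_ja_jJ(q^{j,\gamma}),
\end{equation}
where $\ell(s)\ge0$ is the smallest level for which $|q^{j,\gamma}(s)|=1-ds$.

\begin{Theorem}\label{t.convex}
Assume {\bf A1--A2} with $\alpha>2$.
\begin{enumerate}
\item[(i)] Each $K^\gamma$ belongs to $\mathcal C$, and $K\in\K$ if and only if
\[
\sum_i\gamma_i^{2-\alpha}(K_i-K_i^\gamma)\ge0\qquad\text{for all }\gamma\in(0,\infty)^N.
\]
\item[(ii)] If all $a_i>0$, then some work-conserving, non-anticipating scheduler has $K_i(Q)<K_i^*$ for every $i$.
\item[(iii)] Every scheduler has $\sum_iK_i(Q)\ge N^{2-\alpha}a/d$.
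\end{enumerate}
\end{Theorem}

Along a sparse sequence of levels, GPS can be beaten for every $\alpha$. In view of Theorem \ref{t.concave}(i), the next result shows that Theorem \ref{t.lower} needs a range of levels, and that the upper limit in $K_i(Q)$ cannot be replaced by a lower limit.

\begin{Proposition}\label{p.sparse}
Assume {\bf A1--A2} with all $a_i>0$, and let $u_n=n!$. Some work-conserving, non-anticipating scheduler has
\[
\limsup_{n\to\infty}\frac{\pr(Q_i>u_n)}{H(u_n)}<K_i^*\qquad\text{for every }i.
\]
\end{Proposition}

\subsection{Two classes, first class is heavier}

Now let $N=2$ and $a_2=0$. Then $K_2$ measures how much of the heavy tail of class 1 is passed on to class 2. The next theorem gives the least that class 2 must accept for a given gain of class 1.

\begin{Theorem}\label{t.two}
Assume {\bf A1--A2} with $N=2$ and $a_2=0$. Every scheduler has $K_1(Q)\ge a_1(1-\theta_1)/d$. For $\lambda\in[0,1]$,
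\[
\min\Big\{K_2:\ K\in\K,\ K_1\le\frac{a_1}{d}(1-\lambda\theta_1)\Big\}=\frac{a_1}{d}\,\theta_1^p\,\psi(\lambda),
\]
where
\[
\psi(\lambda):=\begin{cases}\lambda,&\alpha\le2,\\[1mm] \big(1-(1-\lambda)^{1/p}\big)^p,&\alpha\ge2.\end{cases}
\]
\end{Theorem}

If $\mu_2<\phi_2c$, then GPS has $K_1=a_1/d$ by \cite[Theorem 3.2]{DLMS}. Since $\psi(\lambda)>0$ for $\lambda>0$, any scheduler that lowers this constant has $K_2>0$, and so no longer protects the lighter class.

If $0<\phi_2c<\mu_2$, then the two GPS constants are those of \cite[Theorems 3.1 and 3.4]{DLMS}, the latter with the classes interchanged. By Proposition \ref{p.gps}(b) they correspond to $\lambda=\theta/\theta_1\in(0,1)$, with $\lambda^p$ in place of $\psi(\lambda)$. So, without raising the first constant, the second can be multiplied by $\psi(\lambda)/\lambda^p$ and by no smaller factor. This factor is less than one for every $\alpha\ne2$. For $\alpha=2$ the GPS constants add up to $a_1/d$, so GPS is Pareto optimal by Theorem \ref{t.concave}(i).

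\begin{Rem}
The remaining result, \cite[Theorem 3.3]{DLMS}, concerns the lighter class on its own scale, which is $o(H(u))$. For nondecreasing input the question of improving it is elementary. Every scheduler has $Q_2\ge\sup_{t\ge0}\{Z_2(-t,0)-ct\}$. Equality holds under priority to class 2, which leaves $K_1=a_1/d$. Hence the factor $1/(c-\mu)$ in that theorem can be lowered to $1/(c-\mu_2)$ and no further.
\end{Rem}

\section{Special cases}\label{s.special}

\subsection{Compound Poisson input}

Let the inputs be compound Poisson processes with positive jumps. The \emph{longest-queue-first} rule with weights $\gamma\in(0,\infty)^N$ serves only the queues that maximize $Q_i/\gamma_i$. Explicitly, if the state just after an arrival is $y$, then until the next arrival $Q_i=\min\{y_i,\gamma_il\}$, where the level $l$ decreases so that $|Q|=W$. Starting from the times at which $W=0$ gives a stationary version. This rule needs no knowledge of the input distributions.

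\begin{Proposition}\label{p.lqf}
For compound Poisson input with positive jumps satisfying {\bf A1--A2}, longest-queue-first with weights $\gamma$ has the exact tail constants $K^\gamma$. If $\alpha>2$, it therefore minimizes $\sum_i\gamma_i^{2-\alpha}K_i(Q)$ over all schedulers.
\end{Proposition}

As an example, take identically distributed inputs and $\gamma=(1,\dots,1)$. Put $\rho=\mu/c$ and $r=\rho/N$. The coordinates of $q^{j,\gamma}$ move linearly until time $1/c$, when they meet at height $r$, and then fall together. Integration gives
\[
\frac{K_i^\gamma}{K_i^*}=(1-\rho)\Big(\frac{1-r^\alpha}{1-r}+(N-1)r^{\alpha-1}\Big)+N^2r^\alpha .
\]
For $\alpha>2$ this is the smallest possible value of $\max_iK_i(Q)/K_i^*$. It tends to $N^{2-\alpha}$ as $\rho\uparrow1$, so the factor in Theorem \ref{t.convex}(iii) is sharp. For $\alpha=3$ it equals $1-\rho+\rho/N$. With $\alpha=3$, ten classes and load $0.9$, every overflow probability is thus asymptotically $0.19$ times its value under equally weighted GPS.

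\subsection{$\alpha$-stable L\'evy input}

Let $Z_i$ be an $\alpha_i$-stable L\'evy motion with $\alpha_i\in(1,2)$ and skewness in $(-1,1]$, and assume {\bf A2}. Then {\bf A1} holds with $\alpha=\min_i\alpha_i$ and $L=1$. Theorems \ref{t.concave} and \ref{t.two} and Proposition \ref{p.gps} give the following.

\begin{Proposition}
1) If all $\alpha_i$ are equal and $\phi_ic>\mu_i$ for all $i$, then GPS is Pareto optimal.

2) Let $N=2$, $\alpha_1<\alpha_2$ and $0<\phi_2c<\mu_2$. Among the schedulers whose $K_1$ is at most that of GPS, the smallest $K_2$ equals that of GPS multiplied by
\[
\left(\frac{(\mu_2-\phi_2c)(c-\mu_1)}{(\phi_1c-\mu_1)\,\mu_2}\right)^{2-\alpha_1}.
\]
\end{Proposition}

The factor in 2) tends to zero as $\phi_2c\uparrow\mu_2$. It is attained by tossing a coin at each large jump of class 1, and then either protecting class 2 or giving class 1 the whole server.

\section{Proofs}\label{s.proofs}

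We start with six lemmas. The first is the classical result for a single queue, applied to the total input; see \cite[Lemma 5.1]{DLMS} or \cite{MZ}.

\begin{Lemma}\label{l.total}
Under {\bf A1--A2}, $\pr(W(0)>u)\sim aH(u)/d$ as $u\to\infty$.
\end{Lemma}

Integration by parts, Karamata's theorem and the uniform convergence theorem \cite{BGT} give, for fixed $M>1$ and $u\to\infty$,
\begin{equation}\label{kar}
\begin{split}
\int_{(u,\infty)}x\,\nu_j(\dd x)&=(\alpha a_j+o(1))H(u),\\
\int_{(u,Mu]}x^\alpha\nu_j(\dd x)&=(\alpha a_j\log M+o(1))L(u).
\end{split}
\end{equation}

The second lemma turns a choice of rates into a scheduler.

\begin{Lemma}\label{l.split}
Let $r_1,\dots,r_N\ge0$ be measurable processes with $\sum_ir_i=c$, jointly stationary with the input increments. There is a work-conserving scheduler that guarantees these rates, and for which $Q(t)$ depends only on the input and the rates up to time $t$.
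\end{Lemma}

\begin{proof}
For c\`adl\`ag $Y\ge0$ and $X$, write $Y\preceq X$ if $Y(t)-Y(s)\le X(s,t)$ whenever $Y>0$ on $(s,t]$, and $\Delta Y(t)\le\Delta X(t)$ whenever $Y(t)>0$. Here $\Delta$ denotes the jump. As $W$ is the reflection of $\sum_iX_i$ at zero, we have $W\preceq\sum_iX_i$.

We use \cite[Theorem 2.6]{BKR}. Let $X$ and $U\ge0$ be c\`adl\`ag on $[t_0,\infty)$, with $U(t_0)=0$. That theorem gives a unique c\`adl\`ag $Y$ with $0\le Y\le U$ and $Y\preceq X$, such that also $Y(t)-Y(s)\ge X(s,t)$ whenever $Y<U$ on $(s,t]$, and $\Delta Y(t)\ge\Delta X(t)$ whenever $Y(t)<U(t)$. Moreover, $Y(t)$ is an explicit functional of the two paths on $[t_0,t]$.

If $U\preceq X+X'$, then $U-Y\preceq X'$, because $U-Y>0$ implies both $U>0$ and $Y<U$. Start at a zero $t_0$ of $W$ and apply this step $N-1$ times. We obtain $W=\sum_iQ_i$ on $[t_0,\infty)$, with $Q_i\ge0$ and $Q_i\preceq X_i$. By uniqueness, the solutions started at different zeros agree where both are defined. Since $\mu<c$, the zeros of $W$ form a nonempty stationary set, which is therefore unbounded below. This defines a stationary process $Q$ on $\R$.

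It remains to check the guarantee, which implies \eqref{S2}. It is clear if $Q_i(t)=0$ or if $Q_i>0$ on $(s,t]$. Otherwise let $t^*$ be the supremum of the zeros of $Q_i$ in $(s,t]$. Then $Q_i(t)\le Q_i(t^*)+X_i(t^*,t)$. Either $Q_i(t^*)=0$, or $Q_i(t^*-)=0$ and $Q_i(t^*)\le\Delta X_i(t^*)$. In both cases $Q_i(t)\le\sup_{v\in[s,t]}X_i(v,t)$.
\end{proof}

Let $0<\delta<1/(2N+3)$ and $T_\delta:=(1-(2N+3)\delta)/d$. Consider a jump of one of the inputs at time $t$, of size $x\ge1$. We call it \emph{leading} if $W(t-)\le x$. We call it \emph{$\delta$-regular} if
\[
W(t-)\le\delta x\quad\text{and}\quad |Z_i(t,t+v)-\mu_iv|\le\delta x\ \text{ for all $i$ and all }v\in[0,x/d].
\]
The \emph{window} of a $\delta$-regular jump is the interval $[t,t+xT_\delta]$. These notions depend only on the input. Regularity involves only the increments strictly before and strictly after $t$. The Mecke formula for the Poisson process of jumps therefore gives, for measurable $F\ge0$,
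\begin{equation}\label{mecke}
\E\sum_{\substack{(t,x)\ \delta\text{-regular}\\ \text{of class }j}}F(t,x)=\int_{[1,\infty)}\int_\R F(t,x)\,\dd t\ g_\delta(x)\,\nu_j(\dd x),
\end{equation}
where $g_\delta(x)$ is the probability of the two conditions above at $t=0$. Since $W(0-)$ is finite, the strong law of large numbers shows that $g_\delta(x)\to1$ as $x\to\infty$.

\begin{Lemma}\label{l.window}
Almost surely, every $\delta$-regular jump $(t,x)$ of class $j$ has the following properties.
\begin{enumerate}
\item[(a)] $|W(t+xs)/x-(1-ds)|\le2N\delta$ for $s\in[0,1/d]$.
\item[(b)] There is no leading jump in $(t,t+xT_\delta]$. In particular, distinct windows are disjoint.
\item[(c)] For any given scheduler, $Q(t)\ge xe_j$. If it is work-conserving, then also $Q_i(t)\le x(e_{ji}+\delta)$ for all $i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $W(t)=W(t-)+x\in[x,(1+\delta)x]$. For $t'=t+xs$,
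\[
W(t')=\max\Big\{W(t)+Z(t,t')-cxs,\ \sup_{v\in[t,t']}\{Z(v,t')-c(t'-v)\}\Big\}.
\]
The first entry is within $(N+1)\delta x$ of $x(1-ds)$, and the second is at most $2N\delta x$. This proves (a).

By (a), $W\ge3\delta x$ on the window. By regularity, all jumps in $(t,t+xT_\delta]$ have size at most $2\delta x$. So none of them is leading. Regular jumps are leading, and (b) follows.

Independent L\'evy processes a.s.\ have no common jumps. Letting $s\uparrow t$ in \eqref{S1} and \eqref{S2} thus gives $|Q(t)|\ge|Q(t-)|+x$, and $Q_i(t)\le Q_i(t-)$ for $i\ne j$. Hence $Q_j(t)\ge x$. The second claim in (c) follows from $W(t)\le(1+\delta)x$.
\end{proof}

The next lemma is a statement about individual paths. This is why it also applies to schedulers that know the future.

\begin{Lemma}\label{l.dom}
Let $\eps>0$. For all sufficiently small $\delta$, uniformly in the scheduler, the following holds a.s. For every $\delta$-regular jump $(t,x)$ of class $j$ there is a $q\in\F_j$ such that
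\[
Q_i(t+xs)\ge x(q_i(s)-\eps)\qquad\text{for all $i$ and all }s\in[0,1/d].
\]
\end{Lemma}

\begin{proof}
Put $y(s)=Q(t+xs)/x$ and $\hat b_i(s)=y_i(0)+\mu_is-y_i(s)$. For $s\le s'$, conditions \eqref{S2} and \eqref{S1}, together with regularity and $\mu_i>0$, give
\begin{equation}\label{approx}
\hat b_i(s')-\hat b_i(s)\ge-2\delta,\qquad \sum_i\big(\hat b_i(s')-\hat b_i(s)\big)\le c(s'-s)+2N\delta .
\end{equation}
Hence $|\hat b_i(s')-\hat b_i(s)|\le c(s'-s)+4N\delta$, and $\hat b(0)=0$. By the Arzel\`a--Ascoli argument, any sequence of such functions with $\delta\to0$ has a uniformly convergent subsequence. So for small $\delta$, the function $\hat b$ is within $\eps/2$, in each coordinate, of a function $\tilde b$ that starts at $0$ and satisfies \eqref{approx} with $\delta=0$. Define
\[
\tilde q_i(s):=\max\Big\{e_{ji}+\mu_is-\tilde b_i(s),\ \sup_{v\in[0,s]}\{\mu_i(s-v)-\tilde b_i(s)+\tilde b_i(v)\}\Big\}.
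\]
We have $y\ge0$, and $y(0)\ge e_j$ by Lemma \ref{l.window}(c). So both entries are at most $y_i(s)+\eps$.

The function $\tilde q_i$ is the reflection at zero of a Lipschitz path. Its derivative therefore lies a.e.\ between $\mu_i-\tilde b_i'$ and $\mu_i$. It follows that $|\tilde q(s)|-(1-ds)$ is nondecreasing and starts at zero. Thus $\chi(s):=(1-ds)/|\tilde q(s)|$, with $\chi(1/d):=0$, is nonincreasing and at most one. Put $q=\chi\tilde q$. Then $q(0)=e_j$, $|q(s)|=1-ds$ and $q\le\tilde q$. Finally, for $s\le s'$,
\[
q_i(s')-q_i(s)\le\chi(s)\big(\tilde q_i(s')-\tilde q_i(s)\big)\le\mu_i(s'-s),
\]
so $q\in\F_j$.
\end{proof}

To evaluate particular schedulers, we attach a \emph{mark} to each jump of size $x\ge1$. For a jump of class $j$ the mark is an element $q$ of a fixed finite subset of $\F_j$, drawn independently with probability $\pi_j(x,q)$. A work-conserving scheduler \emph{follows the marks} if, for each $\eps>0$ and all sufficiently small $\delta$, a.s.\ every $\delta$-regular jump $(t,x)$ with mark $q$ satisfies
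\begin{equation}\label{follow}
Q_i(t+xs)\le x(q_i(s)+\eps)\qquad\text{for all $i$ and all }s\in[0,T_\delta].
\end{equation}

\begin{Lemma}\label{l.response}
If $Q$ follows the marks, then, as $u\to\infty$,
\begin{equation}\label{response}
\pr(Q_i>u)=\sum_{j,q}\int\pi_j(x,q)\,x\Leb\{s:xq_i(s)>u\}\,\nu_j(\dd x)+o(H(u)).
\end{equation}
If $\pi_j(x,q)=\pi_j(q)$ does not depend on $x$, then $Q$ has the exact tail constants $\sum_{j,q}a_j\pi_j(q)J(q)$.
\end{Lemma}

\begin{proof}
For a bounded measurable $y\ge0$ on $[0,1/d]$, Fubini's theorem, \eqref{kar} and dominated convergence give
\begin{equation}\label{I}
\begin{split}
I_j(y,u)&:=\int x\Leb\{s:xy(s)>u\}\,\nu_j(\dd x)\\
&\phantom{:}=\Big(\alpha a_j\int_0^{1/d}y(s)^p\,\dd s+o(1)\Big)H(u).
\end{split}
\end{equation}
Only $x>u/\sup y$ contributes, so inserting a factor $g_\delta(x)$ changes the integral by $o(H(u))$. The last claim of the lemma follows from \eqref{response} and \eqref{I}.

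Fix $\eps>0$, and take $\delta\le\eps$ such that \eqref{follow} holds. Since $|Q|=W$, Lemma \ref{l.window}(a) and \eqref{follow} show that $|Q_i(t+xs)/x-q_i(s)|\le3N\eps$ on each window. Put
\[
\underline q_i=(q_i-3N\eps)^+\one_{[0,T_\delta]},\qquad \overline q_i=q_i+3N\eps.
\]
Let $A$ be the event that time $0$ lies in a window. The windows are disjoint, so we can apply \eqref{mecke}, with marks, and substitute $t=-xs$. This bounds $\pr(Q_i>u,A)$ from below and from above by the sum in \eqref{response}, with $g_\delta(x)$ inserted and with $q_i$ replaced by $\underline q_i$ and $\overline q_i$, respectively. Hence $\pr(Q_i>u,A)$ differs from the sum in \eqref{response} by at most
\[
\sum_{j,q}\big(I_j(\overline q_i,u)-I_j(\underline q_i,u)\big)+o(H(u)).
\]
In the same way, with $y(s)=(1-ds-2N\delta)\one_{[0,T_\delta]}(s)$,
\begin{align*}
\pr(Q_i>u,A^c)&\le\pr(W(0)>u)-\pr(W(0)>u,A)\\
&\le\pr(W(0)>u)-\sum_jI_j(y,u)+o(H(u)).
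\end{align*}
Divide both bounds by $H(u)$, let $u\to\infty$, and then let $\eps\downarrow0$. Both tend to zero, by \eqref{I}, Lemma \ref{l.total} and $\alpha\int_0^{1/d}(1-ds)^p\,\dd s=1/d$.
\end{proof}

\begin{Lemma}\label{l.track}
For any choice of the probabilities $\pi_j(x,q)$, measurable in $x$, some work-conserving, non-anticipating scheduler follows the marks.
\end{Lemma}

\begin{proof}
At time $v$, let $(t,x)$ be the most recent leading jump, let $q$ be its mark, and let $b$ be the service function of $q$. If $v-t<x/d$, put $r_i(v)=b_i'((v-t)/x)$. Put $r_i(v)=c/N$ at all other times, including those at which $b'$ does not exist. Let $Q$ be the scheduler of Lemma \ref{l.split}.

By Lemma \ref{l.window}(b), the rates in the window of a $\delta$-regular jump $(t,x)$ are determined by the mark $q$ of that jump. Hence, for $0\le s'\le s\le T_\delta$,
\[
X_i(t+xs',t+xs)\le x\big(q_i(s)-q_i(s')+2\delta\big).
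\]
The guarantee and Lemma \ref{l.window}(c) now give \eqref{follow} with $3\delta$ in place of $\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{p.gps}}

After a $\delta$-regular jump of class $j$, the guarantee and Lemma \ref{l.window} give
\[
\frac{Q_i(t+xs)}x\le\min\big\{(e_{ji}+(\mu_i-\phi_ic)s)^++3\delta,\ 1-ds+2N\delta\big\}.
\]
In case (a), GPS therefore follows the constant marks $(1-ds)e_j$, for which $J=e_j/d$. In case (b) the same holds for $j=2$. For $j=1$ put $m=\mu_2-\phi_2c$, so that $\phi_1c-\mu_1=d+m$ and $\theta=m/(d+m)$. GPS then follows the mark
\begin{equation}\label{gpspath}
q(s)=\big((1-(d+m)s)^+,\ \min\{ms,1-ds\}\big).
\end{equation}
For this path $J_1=1/(d+m)=(1-\theta)/d$ and $J_2=\theta^\alpha(1/m+1/d)=\theta^p/d$. Now apply Lemma \ref{l.response}. \qed

\subsection{Proof of Theorem \ref{t.lower}}

For $R\ge1$ define
\[
f(y):=(y\wedge MR)^p-(y\wedge R)^p,\qquad \Phi(t):=\sum_iw_if(Q_i(t))\ge0 .
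\]
Let $S_R(Q)$ be the supremum in the theorem. We bound $\E\Phi(0)$ from both sides.

\emph{Upper bound}: We have $f(y)=\int_R^{MR}pu^{p-1}\one_{\{y>u\}}\dd u$ and $pu^{p-1}H(u)=L(u)/u$. Hence
\begin{equation}\label{up}
\E\Phi(0)\le S_R(Q)\int_R^{MR}\frac{L(u)}u\,\dd u=S_R(Q)\,(1+o(1))L(R)\log M .
\end{equation}

\emph{Lower bound}: Fix $\eta>0$. The function $y^p$ is uniformly continuous on $[0,1]$, and $T_\delta\to1/d$ as $\delta\downarrow0$. So we can choose $\eps$, and then $\delta$ as in Lemma \ref{l.dom}, such that
\[
\alpha\int_0^{T_\delta}\sum_iw_i\big((q_i(s)-\eps)^+\big)^p\,\dd s\ge h_j(w)-\eta\qquad\text{for all $j$ and all }q\in\F_j .
\]
Take a $\delta$-regular jump $(t,x)$ of class $j$ with $R<x\le MR$, and let $q$ be given by Lemma \ref{l.dom}. Since $xq_i\le MR$,
\[
f(Q_i(t+xs))\ge x^p\big((q_i(s)-\eps)^+\big)^p-R^p .
\]
Integrating over the window gives
\[
\int_t^{t+xT_\delta}\Phi(v)\,\dd v\ \ge\ \frac{h_j(w)-\eta}{\alpha}\,x^\alpha-\frac{|w|R^p}{d}\,x\ =:\ G_j(x).
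\]
The windows of all such jumps with $t\in[0,T]$ are disjoint and lie in $[0,T+MR/d]$. By stationarity and \eqref{mecke}, applied to the two terms of $G_j$ separately,
\[
(T+MR/d)\,\E\Phi(0)\ge T\sum_j\int_{(R,MR]}G_j(x)g_\delta(x)\,\nu_j(\dd x).
\]
Let $T\to\infty$, and use \eqref{kar} and $R^pH(R)=L(R)/p$. As $R\to\infty$, we obtain
\begin{equation}\label{low}
\E\Phi(0)\ge L(R)\Big((h(w)-a\eta)\log M-\frac{\alpha a|w|}{pd}+o(1)\Big).
\end{equation}

The $o(1)$ terms in \eqref{up} and \eqref{low} do not depend on $Q$. Comparing the two bounds and letting $\eta\downarrow0$ proves the first claim. For a fixed scheduler $\limsup_{R\to\infty}S_R(Q)\le w\cdot K(Q)$, with the convention $0\cdot\infty=0$. Letting $M\to\infty$ proves the second claim. \qed

\subsection{Proof of Theorem \ref{t.region}}

A point of $\mathcal C$ has the form $\sum_{j,q}a_j\pi_j(q)J(q)$, where each $\pi_j$ is a finitely supported probability on $\F_j$. By Lemmas \ref{l.response} and \ref{l.track}, it is the vector of exact constants of a work-conserving, non-anticipating scheduler. Hence $\mathcal C+\R_+^N\subseteq\K$. By Theorem \ref{t.lower}, every $K\in\K$ satisfies $w\cdot K\ge h(w)$ for all $w\ge0$.

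Each $J(\F_j)$ is compact, so $\mathcal C+\R_+^N$ is closed and convex. A point $K$ outside this set is strictly separated from it by a linear functional $w$ that is bounded below on the set. Then $w\ge0$ and $w\cdot K<\min_{K'\in\mathcal C}w\cdot K'=h(w)$. So the three sets coincide. \qed

\subsection{Proof of Theorem \ref{t.concave}}

(i) The main step is the inequality
\begin{equation}\label{key}
J_j(q)+\theta_j^{1-p}\sum_{i\ne j}J_i(q)\ge\frac1d,\qquad q\in\F_j,\ p\le1.
\end{equation}
To prove it, let $\kappa=c-\mu_j$, so that $d=(1-\theta_j)\kappa$. Put
\[
v=q_j,\qquad z=\frac1{\theta_j}\sum_{i\ne j}q_i,\qquad \omega=\sum_{i\ne j}b_i'\ge0 .
\]
Almost everywhere, $v'=-\kappa+\omega$ and $z'=\kappa-\omega/\theta_j$. The Lipschitz function
\[
V:=\frac{v^\alpha-\theta_jz^\alpha}{\kappa}+\frac{\theta_j(v+z)^\alpha}{d}
\]
has $V(0)=1/d$ and $V(1/d)=0$. Differentiation gives
\[
\frac{V'}{\alpha}=-v^p-\theta_jz^p+\frac\omega\kappa\big(v^p+z^p-(v+z)^p\big).
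\]
Integrating, we obtain the identity
\[
\alpha\int_0^{1/d}(v^p+\theta_jz^p)\,\dd s=\frac1d+\frac\alpha\kappa\int_0^{1/d}\big(v^p+z^p-(v+z)^p\big)\,\omega\,\dd s .
\]
For $p\le1$ the function $y^p$ is subadditive. So the last integral is nonnegative, and $\theta_jz^p\le\theta_j^{1-p}\sum_{i\ne j}q_i^p$. This proves \eqref{key}.

For $w$ as in (i), inequality \eqref{key} gives $h_j(w)\ge w_j/d$, and the path $(1-ds)e_j$ attains this value. Hence $h(w)=w\cdot K^*$. The remaining claims follow from the choice $w=(1,\dots,1)$, Theorem \ref{t.lower} and Proposition \ref{p.gps}(a).

(ii) For a set $S$ of classes write $q_S$, $\mu_S$ and $a_S$ for the sums over $S$. Since $\sum_{i\in S}b_i(s)\le cs$, every $q\in\F_j$ satisfies, for any $\alpha$,
\begin{equation}\label{group}
q_S(s)\ge\big(\one_{\{j\in S\}}-(c-\mu_S)s\big)^+ .
\end{equation}
Let $N=2$ and $q\in\F_1$. Then \eqref{group} gives $J_1\ge1/(c-\mu_1)=(1-\theta_1)/d$. Together with $J_2\ge0$ and \eqref{key}, this confines $J(q)$ to a polyhedron with the two vertices $(1,0)/d$ and $(1-\theta_1,\theta_1^p)/d$. They are attained by $(1-ds)e_1$ and by \eqref{gpspath} with $m=\mu_2$. The same argument applies to $\F_2$. Therefore
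\[
h(w)=w\cdot K^*+\sum_{j=1}^2\min\{0,\,w\cdot(P^j-K^*)\}.
\]
Since $\theta_j^p\ge\theta_j$, the first term of the sum can be negative only if $w_1>w_2$, and the second only if $w_2>w_1$. So $h(w)$ is the minimum of $w\cdot P^1$, $w\cdot K^*$ and $w\cdot P^2$. Now (ii) follows from Theorem \ref{t.region} by separation.

(iii) Given $w$, label the classes so that $w_1\ge\dots\ge w_N\ge w_{N+1}:=0$, and let $S_k=\{1,\dots,k\}$. For $p=1$,
\[
w\cdot J(q)=2\sum_k(w_k-w_{k+1})\int_0^{1/d}q_{S_k}(s)\,\dd s .
\]
One path in $\F_j$ gives equality in \eqref{group} for all $S_k$ at once. It has $q_k=0$ for $k<j$, and $q_k(s)=\min\{e_{jk}+\mu_ks,(1-(c-\mu_{S_k})s)^+\}$ for $k\ge j$. Hence
\[
h(w)=\sum_k(w_k-w_{k+1})\frac{a_{S_k}}{c-\mu_{S_k}} .
\]
The inequalities in (iii) are thus the inequalities $w\cdot K\ge h(w)$ for indicator vectors $w$. They imply those for all $w\ge0$ by summation. \qed

\subsection{Proof of Theorem \ref{t.convex}}

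(i) Write $q^*=q^{j,\gamma}$. The level $\ell$ in \eqref{water} is nonincreasing, because $e_{ji}+\mu_is$ increases and $1-ds$ decreases. Hence $q_i^*(s)-\mu_is$ is nonincreasing, and $q^*\in\F_j$. So $K^\gamma\in\mathcal C$.

Let $w_i=\gamma_i^{1-p}$ and $q\in\F_j$. By convexity and $|q|=|q^*|$, at every $s$ we have
\[
\sum_iw_i\big(q_i^p-(q_i^*)^p\big)\ge p\sum_i\big((q_i^*/\gamma_i)^{p-1}-\ell^{p-1}\big)(q_i-q_i^*).
\]
The first factor of a summand is nonzero only if $q_i^*<\gamma_i\ell$. In that case it is negative, and $q_i^*=e_{ji}+\mu_is\ge q_i$. So all summands are nonnegative, and $h(w)=w\cdot K^\gamma$. As $\gamma$ varies, $w$ runs through $(0,\infty)^N$. Since $h$ is continuous, (i) follows from Theorem \ref{t.region}.

(ii) Let $\tau(s)=(\min\{s,\frac1{2d}-s\})^+$ and $0<\sigma\le\min\{d,\mu_1,\dots,\mu_N\}$. For each $j$ choose a class $k\ne j$, and put
\begin{equation}\label{tent}
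q^{(j)}(s)=(1-ds-\sigma\tau(s))\,e_j+\sigma\tau(s)\,e_k .
\end{equation}
The $j$-th coordinate is nonincreasing and ends at zero, and the $k$-th has slope at most $\mu_k$. So $q^{(j)}\in\F_j$. As $\sigma\downarrow0$,
\[
J_j(q^{(j)})=\frac1d-C\sigma+o(\sigma),\qquad J_k(q^{(j)})=O(\sigma^p)=o(\sigma),
\]
where $C=\alpha p\int_0^{1/(2d)}(1-ds)^{p-1}\tau(s)\,\dd s>0$. The point $\sum_ja_jJ(q^{(j)})$ of $\mathcal C$ therefore has coordinates $K_i^*-a_iC\sigma+o(\sigma)$. Take $\sigma$ small and apply Theorem \ref{t.region}.

(iii) By convexity, $\sum_iq_i(s)^p\ge N^{1-p}(1-ds)^p$ for $q\in\F_j$. Hence $h(1,\dots,1)\ge N^{1-p}a/d$, and Theorem \ref{t.lower} applies. \qed

\subsection{Proof of Proposition \ref{p.sparse}}

Fix $\sigma$ as in \eqref{tent}. Give a jump of class $j$ the mark $q^{(j)}$ if its size lies in $\bigcup_n[u_n,2u_n]$, and the mark $(1-ds)e_j$ otherwise. Take the scheduler of Lemma \ref{l.track}. We compare the sum in \eqref{response} at $u=u_n$ with its value when all marks are $(1-ds)e_j$, which is $(K_i^*+o(1))H(u_n)$.

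Sizes $x\le u_n$ contribute to neither sum. Sizes in $(2u_n,u_{n+1})$ contribute equally to both. Sizes $x\ge u_{n+1}$ contribute $O(H(u_{n+1}))=o(H(u_n))$. For $x\in(u_n,2u_n]$, jumps of the other classes contribute nothing to queue $i$, because $x\sigma\tau\le u_n/2$.

It remains to consider jumps of class $i$ with $x\in(u_n,2u_n]$. Put $s_0=(1-u_n/x)/d$. The function $q_i^{(i)}$ is nonincreasing and $2d$-Lipschitz, and $q_i^{(i)}(s_0)=u_n/x-\sigma\tau(s_0)$. So the Lebesgue measure in \eqref{response} drops from $s_0$ by at least $\sigma\tau(s_0)/(2d)$. This amount is bounded away from zero for $x/u_n\in[5/4,7/4]$. By \eqref{kar} and $a_i>0$, the sum drops by at least a fixed positive multiple of $H(u_n)$ for large $n$. \qed

\subsection{Proof of Theorem \ref{t.two}}

The first claim follows from \eqref{group} and Theorem \ref{t.lower} with $w=e_1$.

Let $\alpha\le2$. By \eqref{key}, every $K\in\K$ satisfies $K_2\ge\theta_1^{p-1}(a_1/d-K_1)$, which is the stated lower bound. It is attained by $(1-\lambda)K^*+\lambda P^1\in\mathcal C$.

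Let $\alpha>2$ and $\lambda\in(0,1)$. Put $\zeta=(1-\lambda)^{1/p}$ and $\gamma=(\zeta,\theta_1(1-\zeta))$. The path $q^{1,\gamma}$ equals $(1-(c-\mu_1)s,\mu_2s)$ until it reaches the point $\gamma$. It then moves linearly to the origin, in time $|\gamma|/d$. Therefore
\[
J_1=\frac{1-\zeta^\alpha}{c-\mu_1}+\frac{\zeta^p|\gamma|}{d}=\frac{1-\lambda\theta_1}{d},\qquad
J_2=\frac{\gamma_2^\alpha}{\mu_2}+\frac{\gamma_2^p|\gamma|}d=\frac{\theta_1^p(1-\zeta)^p}{d}.
\]
By Theorem \ref{t.convex}(i), the point $K^\gamma=a_1(J_1,J_2)$ is achievable, and every $K\in\K$ with $K_1\le K_1^\gamma$ has $K_2\ge K_2^\gamma$. This is the claim.

For $\lambda=0$ the value zero is attained by $K^*$. For $\lambda=1$ the lower bound follows by letting $\lambda\uparrow1$, and priority to class 1 attains it by Proposition \ref{p.gps}(b). \qed

\subsection{Proof of Proposition \ref{p.lqf}}

We show that longest-queue-first follows the constant marks $q=q^{j,\gamma}$, which lie in $\F_j$ for every $\alpha$. Let $b$ be the service function of $q$. By minimality of $\ell$ we have $\ell=\max_iq_i/\gamma_i$. On the open set $\{q_i<\gamma_i\ell\}$ we have $b_i=0$. So the vector $b'$ is a.e.\ supported on the classes that maximize $q_i/\gamma_i$.

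For a $\delta$-regular jump $(t,x)$ of class $j$ and $s\le T_\delta$, put
\[
y(s)=Q(t+xs)/x,\qquad \hat b(s)=B(t,t+xs)/x,\qquad D=b-\hat b .
\]
Regularity and Lemma \ref{l.window}(c) give $|y_i-q_i-D_i|\le2\delta$. Since $W>0$ on the window, the coordinates of $\hat b'$ add up to $c$, as do those of $b'$. Moreover, $\hat b'$ is supported on the classes that maximize $y_i/\gamma_i$. Hence, a.e.,
\[
\sum_i\frac{(y_i-q_i)D_i'}{\gamma_i}=\sum_i\frac{y_i}{\gamma_i}(b_i'-\hat b_i')+\sum_i\frac{q_i}{\gamma_i}(\hat b_i'-b_i')\le0 .
\]
As $\sum_i|D_i'|\le2c$, the derivative of $\sum_iD_i^2/\gamma_i$ is at most $8c\delta/\min_i\gamma_i$. Since $D(0)=0$, we get $y-q=O(\sqrt\delta)$ on $[0,T_\delta]$, with a deterministic constant. This proves \eqref{follow}. Lemma \ref{l.response} and Theorem \ref{t.convex}(i) complete the proof. \qed

\end{document}
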